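\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\arch}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\mo}[1]{\langle #1\rangle}
\newcommand{\step}{\mathit{step}}
\newcommand{\seq}{\mathit{seq}}
\newcommand{\sched}{\mathit{sched}}
\newcommand{\env}{\mathit{env}}
\newcommand{\All}{\mathbf{A}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\cctl}{\mathrm{CTL}^*_{\#}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Finite-State Distributed Synthesis for\\ Logics with Quantified Cardinality Bounds}
\author{Claude}
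\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite-state distributed synthesis from specifications whose parameters bound the cardinalities of sets of positions. Our logic extends the modal $\mu$-calculus by path modalities written in monadic second-order logic with atoms $|X|\le z$. The parameters are bound by an arbitrary prefix of universal and existential quantifiers, and each parameter must occur with a single polarity. We prove that every such specification can be translated into a parameter-free $\mu$-calculus sentence with the same finite models. Hence finite-state realizability is decidable for synchronous architectures without information forks and for asynchronous architectures with one process. This extends the decidability theorem of Jacobs, Tentrup, and Zimmermann, which covers existentially quantified time bounds in linear-time specifications. For CTL$^*$ with a counting until operator, the single-process finite-state problem is \textsc{2ExpTime}-complete, with no limit on the alternation of quantifiers.
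\end{abstract}

\end{frontmatter}

\section{Introduction}

Linear Temporal Logic (LTL)~\cite{Pnu77} can demand that something happens, but cannot demand that it happens within some unspecified, uniform delay. Parametric LTL (PLTL)~\cite{AELP01}, PROMPT--LTL~\cite{KPV09}, and Parametric Linear Dynamic Logic (PLDL)~\cite{FZ17} fill this gap with operators such as $\mathbf{F}_{\le x}$, where the value of $x$ is left to the algorithm. The standard tool for these logics is the alternating color technique of Kupferman, Piterman, and Vardi~\cite{KPV09}. It divides a trace into colored blocks and measures delays in color changes.

In distributed synthesis, several processes with different views have to satisfy a specification together. The problem is undecidable in general~\cite{PR90}. Finkbeiner and Schewe showed that it is decidable for synchronous architectures without information forks~\cite{FS05} and for asynchronous architectures with one process~\cite{SF06}. Jacobs, Tentrup, and Zimmermann~\cite{JTZ} brought parameters into this setting. By adding a process that generates colors, they extended the synchronous result to PROMPT--LTL, PLTL, and PLDL with existentially quantified parameters. For asynchronous systems they considered assume-guarantee specifications, whose parameters are quantified $\forall\exists$, and obtained a semi-decision procedure. Both problems ask for finite-state implementations.

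Many requirements on distributed systems fall outside these formats. Consider a server that runs under a scheduler and communicates over a lossy channel. For every bound $y_1$ on the scheduling delay, we want a deadline $x_1$. For every bound $y_2$ on the number of lost messages, we then want a bound $x_2$ on the number of requests that miss this deadline. The deadline must not depend on the losses, so the prefix is $\forall\exists\forall\exists$. Moreover, $x_2$ bounds a number of events that may lie arbitrarily far apart, and these events are defined in terms of another parameter. One may also want a branching requirement, for example that recovery with boundedly many expensive operations always remains possible.

\subsection{Our Contributions}

We show that the decidability results survive all these extensions at once. Our path logic, PMSO, is monadic second-order logic (MSO) with atoms $|X|\le z$. Our specification logic, $\mu$PMSO, uses PMSO formulas as modalities of the $\mu$-calculus and binds the parameters by an arbitrary quantifier prefix. As in PLTL, no parameter may occur both positively and negatively.

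The main result (Theorem~\ref{thm:main}) is that the parameters can be eliminated: from each specification one can compute an ordinary $\mu$-calculus sentence with the same finite models. In addition, each existential parameter can be chosen polynomial in the size of the model and in the preceding universal parameters. The translation does not depend on the architecture, adds no process or proposition, and preserves the set of correct finite-state implementations.

It follows that finite-state realizability is decidable for synchronous architectures without information forks (Theorem~\ref{thm:sync}) and for asynchronous architectures with one process (Theorem~\ref{thm:async}). The latter includes the finite-state question left open in~\cite{JTZ}. For a temporal fragment that contains CTL$^*$, PLTL, and counting, the translation is singly exponential, and the single-process problem is \textsc{2ExpTime}-complete (Theorem~\ref{thm:complexity}).

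Color blocks of bounded length cannot count (Remark~\ref{rem:colors}), so we use factorization trees of bounded height instead. A finite algebra describes the effect of repeating a factor, with one operation for each order of magnitude of the number of repetitions. In a finite system, a long repetition can be prolonged indefinitely, and a greatest fixed point detects this.

\subsection{Related Work}

Fijalkow, Maubert, Murano, and Vardi~\cite{FMMV20} proved that monolithic assume-guarantee synthesis for PROMPT--LTL is \textsc{2ExpTime}-complete. Under alternating quantifiers we treat finite-state implementations only, so we do not claim to subsume their result. Fijalkow, Maubert, Murano, and Rubin~\cite{FMMR18} added bounds on waiting times and on numbers of outcomes to Strategy Logic. Zimmermann~\cite{Zim18} lets parameters bound accumulated weights. Those weights are supplied by the system, whereas our formulas quantify over the sets they count.

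Our algebra adapts Colcombet's theory of regular cost functions~\cite{Col13a}, which builds on Leung's stabilization~\cite{Leu88} and Simon's factorization forests~\cite{Sim90}. From~\cite{Col13a} we take the cardinality atoms, evaluation trees of bounded height, polynomial approximation, and the use of a powerset construction for set quantifiers. Cost logics with one bound on infinite words are studied in~\cite{KV12}. The idea of several bounds of increasing magnitude is also due to Colcombet~\cite{Col13b}, who proved his magnitude monadic logic decidable on finite words. We need several bounds on infinite words, and we prove what we need directly. For a single existential bound, the idea of replacing boundedness by an $\omega$-regular condition on finite-state strategies appears in~\cite{KPV09,Boj15,CF16}.

\subsection{Structure}

Section~\ref{sec:logic} defines the logic. Section~\ref{sec:algebra} develops the algebra, and Section~\ref{sec:elim} proves the elimination theorem. Sections~\ref{sec:sync} and~\ref{sec:async} apply it to synchronous and asynchronous synthesis. Section~\ref{sec:temporal} treats the temporal fragment, and Section~\ref{sec:conc} discusses limitations.

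\section{PMSO and $\mu$PMSO}\label{sec:logic}

Let $\mathrm{AP}$ be a finite set of propositions and let $z_1,\dots,z_n$ be parameters, $n\ge1$. A valuation $\alpha$ assigns a natural number to each parameter.

\paragraph{Path Formulas}
A \emph{path formula}, or PMSO formula, is an MSO formula over $(\nats,<)$ that may also use atoms $|X|\le z_j$. Such an atom holds if $X$ has at most $\alpha(z_j)$ elements. The free variables of a path formula $\theta(X_1,\dots,X_k)$ are set variables. We identify their interpretations with infinite words over $\Sigma=2^{\{1,\dots,k\}}$.

\paragraph{State Formulas}
The \emph{state formulas} of $\mu$PMSO are generated by
\[
\Phi ::= a \mid Z \mid \neg\Phi \mid \Phi\wedge\Phi \mid \Diamond\Phi \mid \mu Z.\Phi \mid \mo{\theta}(\Phi_1,\dots,\Phi_k).
\]
Here $a\in\mathrm{AP}$, $\theta(X_1,\dots,X_k)$ is a path formula, and $Z$ occurs under an even number of negations in the body of $\mu Z.\Phi$. Omitting the last construct gives the modal $\mu$-calculus. We freely use $\vee$, $\nu$, and simultaneous fixed points, which add no expressive power~\cite{AN01}.

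A \emph{Kripke structure} $\K=(V,V_0,\to,\lambda)$ has states $V$, initial states $V_0$, a total edge relation, and a labeling $\lambda\colon V\to2^{\mathrm{AP}}$. Given $U_1,\dots,U_k\subseteq V$, a \emph{labeled path} is a sequence $v_0b_0v_1b_1\cdots$ with $v_m\to v_{m+1}$, $b_m\in\Sigma$, and $v_m\in U_i$ for all $i\in b_m$. Its \emph{word} is $b_0b_1\cdots$. A finite labeled path ends in a state and has a nonempty word.

The set $\mo{\theta}(U_1,\dots,U_k)$ consists of the states at which some infinite labeled path starts whose word satisfies $\theta$ under $\alpha$. This set is monotone in each $U_i$. The other constructs have their usual meaning, and $\sem{\Phi}_\alpha$ denotes the set of states satisfying $\Phi$.

\paragraph{Specifications}
An occurrence of $|X|\le z$ is \emph{positive} if it lies under an even number of negations, counting those in both path and state formulas. Otherwise it is \emph{negative}. Weakening a positive occurrence, or strengthening a negative one, weakens the whole formula.

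\begin{definition}
A \emph{specification} has the form $\Psi=Q_1z_1\cdots Q_nz_n\,\Phi$. Here $Q_j\in\{\forall,\exists\}$, the state formula $\Phi$ has no free fixed-point variables, and no parameter occurs both positively and negatively in $\Phi$. We write $\K\models\Psi$ if
\[
Q_1\,\alpha(z_1)\in\nats\ \cdots\ Q_n\,\alpha(z_n)\in\nats:\quad V_0\subseteq\sem{\Phi}_\alpha .
\]
\end{definition}

\begin{example}
Let $\varphi$ be a path formula with a variable $X_a$ for each proposition $a$. The statement $\All\varphi$, that all traces satisfy $\varphi$, is expressed by $\neg\mo{\theta}((a)_a,(\neg a)_a)$. Here $\theta$ says that $\varphi$ fails and that $X_a\cup X_{\neg a}=\nats$ for all $a$.

The semantics of PLTL and PLDL can be written down in PMSO, since a time bound is a bound on the cardinality of an interval.\footnote{A test in the guard of a PLDL box reverses polarity. We take this into account when calling a PLDL formula well-formed, as monotonicity requires.} The specifications of~\cite{JTZ} thus have the forms $\exists\bar x\,\All\varphi$ and $\forall\bar y\,\exists\bar x\,\All(\varphi\to\psi)$, with the parameters of $\varphi$ and $\psi$ renamed apart. The requirement from the introduction is
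\[
\forall y_1\exists x_1\forall y_2\exists x_2\ \All\Big(\big(\mathbf{G}\mathbf{F}_{\le y_1}\sched\wedge|X_{\mathit{loss}}|\le y_2\big)\to\exists X\,\big(|X|\le x_2\wedge\chi\big)\Big),
\]
where $\chi$ says that each request outside $X$ is answered within $x_1$ steps.
\end{example}

\begin{remark}\label{rem:colors}
Time bounds cannot simulate counting (cf.~\cite{CKL10}). Suppose that, for some function $f$, a PLDL formula $\varphi$ with one positive parameter holds with bound $f(m)$ on all words with at most $m$ occurrences of $a$. The alternating color technique gives a B\"uchi automaton with two properties~\cite{FZ17}. If $w$ satisfies $\varphi$ with bound $k$, it accepts $w$ colored with blocks of length $k$. If it accepts this coloring, then $w$ satisfies $\varphi$ with bound $2k$. Let the automaton have $m$ states and put $k=f(m)+1$. An accepting run on the coloring of $(\{a\}\emptyset^{2k-1})^m\emptyset^\omega$ repeats a state at two of the positions $0,2k,\dots,2km$. By pumping, $\varphi$ holds with bound $2k$ on words with arbitrarily many occurrences of $a$.
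\end{remark}

\paragraph{Relaxed and Tightened Formulas}
A \emph{scale} $s$ is a tuple of integers $2\le s_1\le\dots\le s_n$. We put $s_0=1$ and $s_{n+1}=\infty$. Let $c\ge1$ be an integer and let $\xi$ be a path or state formula. The parameter-free formula $\xi^+_{s,c}$ is obtained by replacing
\begin{itemize}
\item each positive occurrence of $|X|\le z_j$ by $|X|\le s_j^{\,c}$, and
\item each negative occurrence of $|X|\le z_j$ by $|X|<s_j^{1/c}$.
\end{itemize}
The formula $\xi^-_{s,c}$ is obtained by exchanging these two rules. We have $(\neg\xi)^\pm=\neg(\xi^\mp)$, and both operations commute with all other constructs. Increasing $c$ weakens $\xi^+_{s,c}$ and strengthens $\xi^-_{s,c}$.

\section{Graded Semigroups}\label{sec:algebra}

This section associates a finite algebra with each path formula $\theta$. Evaluating a word in the algebra will certify either that $\theta^+$ holds or that $\theta^-$ fails. A word may have several evaluations with different results, and we will never have to compare them.

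\begin{definition}
A \emph{graded semigroup} is a finite semigroup $M$ together with an idempotent $e^{[j]}$ for each idempotent $e\in M$ and each $0\le j\le n$, such that $e^{[0]}=e$ and $e\,e^{[j]}=e^{[j]}e=e^{[j]}$.
\end{definition}

Informally, $e^{[j]}$ is the effect of repeating $e$ between $s_j$ and $s_{j+1}$ times.

A \emph{rank function} is a map $\rho\colon M\to\{1,\dots,D\}$ such that $\rho(tt')\le\min(\rho(t),\rho(t'))$, and $\rho(e^{[j]})<\rho(e)$ whenever $e^{[j]}\ne e$. One always exists: take $\rho(t)=|tM^1|$, where $M^1$ is $M$ with an identity adjoined. The set $tt'M^1$ is a subset of $tM^1$ and an image of $t'M^1$, which gives the first condition. For $f=e^{[j]}$ we have $fM^1\subseteq eM^1$. If equality holds, then $e=fr$ for some $r\in M^1$, so $f=fe=ffr=fr=e$.

\subsection{Trees and Forests}

A \emph{tree} over $M$ is a finite ordered tree whose nodes carry values in $M$ and whose inner nodes are of two kinds.
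\begin{itemize}
\item A \emph{product node} has two children, with values $t$ and $t'$, and has value $tt'$.
\item An \emph{iteration node} has a \emph{grade} $j\in\{0,\dots,n\}$ and $d\ge1$ children, all with the same idempotent value $e$. Its value is $e^{[j]}$. It is \emph{unstable} if $e^{[j]}\ne e$.
\end{itemize}
The \emph{degree} of a node is its number of children. The \emph{value} of a tree is that of its root, and its \emph{yield} is the sequence of values of its leaves. Leaves have height $0$.

A \emph{forest} is an infinite sequence $T_0,T_1,\dots$ of trees in which $T_1,T_2,\dots$ have a common idempotent value $e$. Its value is $(t,e)$, where $t$ is the value of $T_0$. Its yield is the concatenation of the yields.

An \emph{$(s,c)$-tree} is a tree of height at most $c$ in which every iteration node of grade $j$ and degree $d$ satisfies
\begin{equation}\label{eq:degree}
s_j^{1/c}\le d\le s_{j+1}^{\,c}.
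\end{equation}
For $g\colon\nats_{>0}\to\{0,\dots,n\}$, a \emph{$g$-tree} is a tree in which every iteration node of degree $d$ has grade $g(d)$. Forests made of such trees are called $(s,c)$-forests and $g$-forests.

Simon's theorem~\cite{Sim90} provides a number $H_0$, depending only on $M$, such that each nonempty finite sequence over $M$ is the yield of a tree of height at most $H_0$ in which all grades are $0$. The next lemma is the graded version of the existence of computations in~\cite[Theorem~3.3]{Col13a}.

\begin{lemma}\label{lem:exist}
For each graded semigroup $M$ there is an $H\ge1$ such that the following holds for all $g$. Every nonempty finite sequence over $M$ is the yield of a $g$-tree of height at most $H$. Every infinite sequence over $M$ is the yield of a $g$-forest whose trees have height at most $H$.
\end{lemma}

\begin{proof}
Fix a rank function. We show by induction on $r$ that a nonempty finite sequence $u$ whose entries have rank at most $r$ has a $g$-tree of height at most $r(H_0+2)$. For $r=0$ there is no such sequence. Let $r\ge1$. Call a factor of $u$ \emph{low} if it has a $g$-tree of height at most $H_0$ whose value has rank less than $r$.

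A nonempty factor that contains no low factor has a $g$-tree of height at most $H_0$. To see this, take its tree from Simon's theorem and give each iteration node of degree $d$ the grade $g(d)$. Suppose that some such node, with children of value $e$, has $e^{[g(d)]}\ne e$, and take a lowest one. Its subtree, with the root value changed to $e^{[g(d)]}$, witnesses a low factor. This is impossible, so no value changes.

Now write $u=u_1\cdots u_mu'$, where each $u_i$ is the shortest prefix of the remaining sequence that contains a low factor, and $u'$ contains none. Each $u_i$ consists of a possibly empty part without low factors, followed by a low suffix. So $u_i$ has a $g$-tree of height at most $H_0+1$ whose value has rank less than $r$. If $m=0$ we are done. Otherwise, apply the induction hypothesis to these $m$ values and graft the $m$ trees onto the leaves. If $u'$ is nonempty, attach its tree by a product node. The height is at most $(r-1)(H_0+2)+H_0+2$.

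For an infinite sequence, choose such a tree for every finite factor. Color each pair $0<i<i'$ by the value of the tree for the positions $[i,i')$. Ramsey's theorem splits the sequence into a nonempty prefix and infinitely many factors whose trees have a common value $t$. Some power $t^p$ with $p\le|M|$ is idempotent. Joining these trees in groups of $p$ by product nodes gives a forest. Thus $H=D(H_0+2)+|M|$ suffices.
\end{proof}

We will often use $g_s(d)=\max\{j\le n\mid s_j\le d\}$. A $g_s$-tree of height at most $H$ is an $(s,H)$-tree, and its unstable nodes have degree at least $s_1$.

\subsection{The Powerset Construction}

Fix a graded semigroup $M$, and let $H$ be as in Lemma~\ref{lem:exist}. Let $\Pow$ be the semigroup of nonempty subsets of $M$ under the elementwise product. The \emph{grade of a tree} is the largest grade of its iteration nodes, or $0$ if it has none. For $E\in\Pow$ with $EE=E$, define
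\[
E^{[j]}=\{\,\text{values of trees of grade $j$ whose leaves have values in $E$}\,\}.
\]

\begin{lemma}\label{lem:power}
These operations are computable and make $\Pow$ a graded semigroup.
\end{lemma}

\begin{proof}
Keeping only one child subtree of maximal grade at each iteration node changes neither the value nor the grade of a tree. Hence the pairs $(t,j)$ with $t\in E^{[j]}$ form the least set that contains $E\times\{0\}$ and is closed under
\[
(t,i),(t',i')\mapsto(tt',\max(i,i'))\quad\text{and}\quad(e,i)\mapsto(e^{[i']},\max(i,i')),
\]
where $e$ is idempotent and $i'$ in the second rule is arbitrary. This set is computable. Each $E^{[j]}$ is nonempty, since the finite semigroup $E$ contains an idempotent. Clearly $E^{[0]}=E$ and $E^{[i]}E^{[i']}\subseteq E^{[\max(i,i')]}$.

It remains to show that each element of $E^{[j]}$ lies in $EE^{[j]}$, in $E^{[j]}E$, and in $E^{[j]}E^{[j]}$. We use induction on the rules. The base case is $E=EE$. For a product $tt'$, apply the hypothesis to $t$ for the first claim, to $t'$ for the second, and to a factor of grade $j$ for the third. For $f=e^{[i']}$, the first two claims follow from $f=ef=fe$ and the hypothesis for $e$. The third follows from $f=ff$.
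\end{proof}

For all $E$, $j$, and $t\in E^{[j]}$, fix a witnessing tree whose iteration nodes have degree one, and call it the \emph{skeleton} of $t$. Let $L$ bound the number of nodes of these finitely many skeletons.

The next lemma says that $E^{[j]}$ describes the products of $d$ elements of $E$, for every $d$ of the corresponding magnitude.

\begin{lemma}\label{lem:match}
For every $c$ there is a $c_1\ge c$ with the following property. Let $s$ be a scale with $s_1\ge c_1$, let $E\in\Pow$ be idempotent, and let $j$ and $d$ satisfy~\eqref{eq:degree}.
\begin{enumerate}
\item[(a)] Every sequence of $d$ elements of $E$ is the yield of an $(s,c_1)$-tree with value in $E^{[j]}$.
\item[(b)] Every $t\in E^{[j]}$ is the value of an $(s,c_1)$-tree whose yield consists of exactly $d$ elements of $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $c_1>\max(2^{cH},(L2^L)^{2c})$. In particular, $c_1\ge cH$ and $c_1\ge2Lc$.

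(a) Apply Lemma~\ref{lem:exist} with $g(m)=\max\{i\le j\mid s_i^{1/(cH)}\le m\}$. Consider an iteration node of degree $m$ and grade $i=g(m)$. We have $m\ge s_i^{1/(cH)}$. If $i<j$, then $m<s_{i+1}$. If $i=j$, then $m\le d\le s_{j+1}^{\,c}$. So we obtain an $(s,c_1)$-tree of grade at most $j$, which settles the case $j=0$.

Let $j\ge1$. The tree has $d$ leaves and height at most $H$, so some node has degree at least $d^{1/H}\ge s_j^{1/(cH)}>2$. It is an iteration node of grade $j$. Hence the value of the tree lies in $E^{[j]}$.

(b) If $j=0$, then $t$ is a product of $d$ elements of $E$, because $E$ is idempotent. Apply Lemma~\ref{lem:exist} to these elements with $g\equiv0$. All iteration nodes have degree at most $d\le s_1^{\,c}$, as required.

Let $j\ge1$. For $m\ge1$, expand the skeleton of $t$ by copying subtrees, so that iteration nodes of grade $j$ get degree $m$ and those of grade $i<j$ get degree $\min(m,s_i)$. The value is still $t$. The number $\ell(m)$ of leaves satisfies
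\[
m\le\ell(m)\le Lm^L\qquad\text{and}\qquad\ell(m+1)\le2^L\ell(m).
\]
We have $d\ge s_1^{1/c}\ge(L2^L)^2\ge\ell(1)$, so there is a largest $m$ with $\ell(m)\le d$. For this $m$,
\[
d<2^L\ell(m)\le L2^Lm^L\le\sqrt d\cdot m^L.
\]
Hence $s_j^{1/(2Lc)}\le m\le d\le s_{j+1}^{\,c}$. For $i<j$ it follows that $s_i^{1/(2Lc)}\le\min(m,s_i)\le s_{i+1}$. Thus all degrees are admissible in an $(s,c_1)$-tree.

It remains to obtain exactly $d$ leaves. Since $E=EE$, any leaf can be replaced by a product node of the same value with two leaves in $E$. In $L$ rounds of such replacements we can reach every number of leaves between $\ell(m)$ and $2^L\ell(m)$, including $d$. The resulting height is at most $2L$.
\end{proof}

\subsection{Recognizing Path Formulas}

Given $h\colon\Sigma\to M$, a tree or forest \emph{for} a word $b_0b_1\cdots$ is one with yield $h(b_0),h(b_1),\dots$.

\begin{definition}\label{def:rec}
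A \emph{recognizer} for a path formula $\theta$ consists of a graded semigroup $M$, a map $h\colon\Sigma\to M$, and a set $F$ of pairs $(t,e)\in M^2$ with $e$ idempotent, subject to the following condition. For every $c$ there is a $c'$ such that, for all scales with $s_1\ge c'$, all $w\in\Sigma^\omega$, and all $(s,c)$-forests for $w$:
\begin{itemize}
\item if the value of the forest is in $F$, then $w\models\theta^+_{s,c'}$;
\item otherwise, $w\not\models\theta^-_{s,c'}$.
\end{itemize}
\end{definition}

If $c'$ has this property, then so does every larger number.

\begin{theorem}\label{thm:rec}
For every path formula one can compute a recognizer.
\end{theorem}

\begin{proof}
Represent first-order variables by singleton sets. Every path formula is then built from parameter-free formulas and cardinality atoms by $\neg$, $\wedge$, and $\exists X$. We use induction on this structure.

\emph{Parameter-free formulas.}
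By B\"uchi's theorem and its proof~\cite{Buc62}, one can compute a morphism $h$ from $\Sigma^+$ to a finite semigroup such that $\theta$ has a constant, computable truth value on each set $h^{-1}(t)(h^{-1}(e))^\omega$. Define $F$ accordingly, and put $e^{[j]}=e$ for all $j$.

\emph{The atom $|X|\le z_i$.}
Let $M=\{0,1,2\}$ with maximum as product. Put $1^{[j]}=2$ for $j\ge i$, and $e^{[j]}=e$ in all other cases. Map letters that mark a position of $X$ to $1$ and the others to $0$. Let $F=\{(0,0),(1,0)\}$.

A tree has value $0$ exactly if it covers no position of $X$. In an $(s,c)$-tree of value $1$, every iteration node of value $1$ has grade less than $i$. So every node of value $1$ has degree at most $s_i^{\,c}$, and the tree covers at most $s_i^{\,c^2}$ positions of $X$. In an $(s,c)$-tree of value $2$, a lowest node of value $2$ has grade at least $i$ and children of value $1$. Such a tree covers at least $s_i^{1/c}$ positions of $X$. Finally, if a forest has value $(t,e)$ with $e\ne0$, then $X$ is infinite. Hence $c'=c^2$ works.

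\emph{Negation and conjunction.}
For negation, complement $F$. For conjunction, take the direct product with componentwise operations, and accept if both components accept. This is correct because an $(s,c)$-forest over the product projects to an $(s,c)$-forest over each component.

\emph{Set quantification.}
Let $(M,h,F)$ recognize $\theta$ over $\Sigma\times\{0,1\}$, where the last component encodes $X$. An \emph{extension} of a word over $\Sigma$ is obtained by adding such a component. For $\exists X\,\theta$ we use $\Pow$, the map $\hat h(b)=\{h(b,0),h(b,1)\}$, and
\[
\hat F=\Big\{(B,E)\ \Big|\ (t_0t,e)\in F\text{ for some }t_0\in B\text{ and }t,e\in\textstyle\bigcup_jE^{[j]}\Big\}.
\]
Given $c$, take $c_1$ from Lemma~\ref{lem:match}, and put $c_2=cc_1$ and $c_3=c_2+\max(H,L)+1$. Let $c'\ge c_1$ be a constant that Definition~\ref{def:rec} provides for $\theta$ and $c_3$, and let $s_1\ge c'$.

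Consider an $(s,c)$-tree over $\Pow$ for a finite word $u$, with value $B$. We claim:
\begin{enumerate}
\item[(A)] every extension of $u$ has an $(s,c_2)$-tree with value in $B$;
\item[(B)] every element of $B$ is the value of an $(s,c_2)$-tree for some extension of $u$.
\end{enumerate}
Both claims follow by induction on the tree, with each level contributing at most $c_1$ to the height. Leaves and product nodes are immediate. At an iteration node, (A) follows by first treating the children and then applying Lemma~\ref{lem:match}(a) to the values obtained. For (B), first apply Lemma~\ref{lem:match}(b), and then use the $m$-th child to realize the value of the $m$-th leaf.

Now let $T_0,T_1,\dots$ be an $(s,c)$-forest for $w$ with value $(B,E)$.

Suppose that $(B,E)\in\hat F$, with witnesses $t_0,t,e$. Expand the skeletons of $t$ and $e$ so that every iteration node of grade $i$ has degree $s_i$. The tree for $t$, followed by infinitely many copies of the tree for $e$, has a yield $t_1,t_2,\dots$ over $E$. For each $m\ge0$, apply (B) to $T_m$ and $t_m$. Graft the trees obtained for $m\ge1$ onto the leaves, and attach the one for $m=0$ in front by a product node. This is an $(s,c_3)$-forest with value $(t_0t,e)\in F$ for an extension of $w$. Hence $w\models\exists X\,\theta^+_{s,c'}$.

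Suppose that $(B,E)\notin\hat F$, and take any extension of $w$. By (A), its factors have trees with values $t_0\in B$ and $t_1,t_2,\ldots\in E$. Apply Lemma~\ref{lem:exist} with $g_s$ to $t_1,t_2,\dots$. The resulting forest has a value $(t,e)$ with $t,e\in\bigcup_jE^{[j]}$. Grafting as before gives an $(s,c_3)$-forest for the extension, with value $(t_0t,e)\notin F$. So no extension satisfies $\theta^-_{s,c'}$, that is, $w\not\models\exists X\,\theta^-_{s,c'}$.
\end{proof}

\section{Eliminating the Parameters}\label{sec:elim}

A small case shows the idea. In a finite structure, arbitrarily long paths through $a$-states lead from $v$ to a $b$-state exactly if $v$ satisfies $\nu Y.(a\wedge\Diamond Y\wedge\Ex(a\U b))$. This formula says that one can continue forever while keeping an exit available. We apply the same pattern at each unstable node of a tree.

\paragraph{Translating a Modality}
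Let $(M,h,F)$ recognize $\theta(X_1,\dots,X_k)$, and fix a rank function with values at most $D$. For $t\in M$ and $0\le\ell\le D$, we define $\mu$-calculus formulas with free variables $U_1,\dots,U_k$ and $Z$. Let
\begin{align*}
\step^t_\ell(Z)={}&\bigvee_{b:\ h(b)=t}\Big(\bigwedge_{i\in b}U_i\wedge\Diamond Z\Big)\\
&\vee\bigvee_{e:\ e^{[j]}=t\text{ for some }j\ge1}\nu Y.\big(\seq^e_{\ell-1}(Y)\wedge\seq^e_{\ell-1}(Z)\big),
\end{align*}
where the second line is omitted for $\ell=0$. Let $\seq^t_\ell(Z)$ be the component $Y_t$ of the least solution of
\begin{equation}\label{eq:seq}
Y_r=\step^r_\ell(Z)\vee\bigvee_{r'r''=r}\step^{r'}_\ell(Y_{r''})\qquad(r\in M).
\end{equation}
Finally, let
\[
\Theta(U_1,\dots,U_k)=\bigvee_{(t,e)\in F}\seq^t_D\big(\nu Y.\,\seq^e_D(Y)\big).
\]
All variables occur positively in these formulas.

For the next two lemmas, fix a Kripke structure with $N$ states and sets $U_1,\dots,U_k\subseteq V$. We read the formulas as operators on sets of states. A tree for a labeled path means a tree for its word. Put $\kappa_\ell=(\ell+1)(H+1)$, with $H$ from Lemma~\ref{lem:exist}.

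\begin{lemma}\label{lem:sound}
Let $s_1\ge N|M|$ and $W\subseteq V$. If $v\in\seq^t_\ell(W)$, then some finite labeled path from $v$ to $W$ has an $(s,\kappa_\ell)$-tree of value $t$.
\end{lemma}

\begin{proof}
We use induction on $\ell$, for all $W$ simultaneously. First we show that $v\in\step^t_\ell(W)$ gives such a path with an $(s,\kappa_{\ell-1}+1)$-tree, where $\kappa_{-1}=0$. For a disjunct in the first line, take a single edge. Otherwise, $t=e^{[j]}$ with $j\ge1$, and $v$ lies in a set $Y\subseteq\seq^e_{\ell-1}(Y)\cap\seq^e_{\ell-1}(W)$. By the induction hypothesis, we can follow $s_j-1$ consecutive paths that end in $Y$, and then one that ends in $W$, each with a tree of value $e$. Join these $s_j$ trees by an iteration node of grade $j$.

The least solution of~\eqref{eq:seq} is reached after at most $N|M|$ rounds. Unfolding these rounds from $v\in\seq^t_\ell(W)$ gives $m\le N|M|$ consecutive paths of the kind just constructed. They lead from $v$ to $W$, and their values have product $t$. Combine their trees using Lemma~\ref{lem:exist} with $g\equiv0$. The new iteration nodes have degree at most $m\le s_1$, and the height is at most $\kappa_{\ell-1}+1+H=\kappa_\ell$.
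\end{proof}

\begin{lemma}\label{lem:complete}
Let $T$ be a tree of value $t$ for a labeled path from $v$ to $v'$. Suppose that all unstable nodes of $T$ have degree greater than $N$, and that each branch contains at most $\ell$ of them. Then $v\in\seq^t_\ell(W)$ for every $W$ that contains $v'$.
\end{lemma}

\begin{proof}
We use induction on $\ell$. First we show that $v\in\step^t_\ell(W)$ if $T$ is a leaf or has an unstable root. For a leaf this is immediate.

Let the root be unstable, with $d>N$ children of value $e$. Then $\ell\ge1$, and $t=e^{[j]}$ for some $j\ge1$. Let $v=v_0,v_1,\dots,v_d=v'$ be the states that delimit the children. For $p<q$, join the children between $v_p$ and $v_q$ by product nodes. This gives a tree of value $e$ with at most $\ell-1$ unstable nodes per branch. Hence $v_p\in\seq^e_{\ell-1}(W')$ whenever $v_q\in W'$. Since $d>N$, there are $p<q<d$ with $v_p=v_q$. The set $Y=\{v_0,\dots,v_{q-1}\}$ then contains $v_q$, so $Y\subseteq\seq^e_{\ell-1}(Y)\cap\seq^e_{\ell-1}(W)$. Thus $v$ belongs to the greatest fixed point in $\step^t_\ell(W)$.

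In general, consider the maximal subtrees of $T$ that are leaves or have unstable roots, with values $t_1,\dots,t_m$ from left to right. Every node above them has the product of its children's values as its value, so $t=t_1\cdots t_m$. Now use the first part and~\eqref{eq:seq} for $i=m,\dots,1$. This shows that the state at which the $i$-th subtree starts lies in $\seq^{t_i\cdots t_m}_\ell(W)$.
\end{proof}

\begin{lemma}\label{lem:modality}
There is a constant $c$, depending only on $\theta$ and its recognizer, such that
\[
\mo{\theta^-_{s,c}}(\bar U)\ \subseteq\ \Theta(\bar U)\ \subseteq\ \mo{\theta^+_{s,c}}(\bar U)
\]
in every Kripke structure with $N$ states, for all $\bar U$ and all scales with $s_1\ge cN$.
\end{lemma}

\begin{proof}
Let $c\ge\max(2,|M|)$ be a constant that Definition~\ref{def:rec} provides for $\kappa_D$.

Let $v\in\Theta(\bar U)$, witnessed by $(t,e)\in F$. Repeated use of Lemma~\ref{lem:sound} gives an infinite labeled path from $v$ with an $(s,\kappa_D)$-forest of value $(t,e)$. Its word satisfies $\theta^+_{s,c}$.

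For the other inclusion, take an infinite labeled path from $v$ whose word satisfies $\theta^-_{s,c}$. Lemma~\ref{lem:exist} with $g_s$ gives an $(s,H)$-forest for it. Since $H\le\kappa_D$, its value $(t,e)$ must lie in $F$. Its unstable nodes have degree at least $s_1>N$. Each branch has fewer than $D$ of them, because the rank never increases towards the root and decreases at each unstable node. Let $Y$ be the set of states at which the trees $T_1,T_2,\dots$ of the forest start. By Lemma~\ref{lem:complete}, $Y\subseteq\seq^e_D(Y)$ and $v\in\seq^t_D(Y)$. Hence $v\in\Theta(\bar U)$.
\end{proof}

\paragraph{Translating a Specification}
The formula $\Theta$ does not depend on the scale. We can therefore adapt the scale to the values of the parameters as they are quantified.

\begin{theorem}\label{thm:main}
For every $\mu$PMSO specification $\Psi$ one can compute a $\mu$-calculus sentence $\Psi^\flat$ such that, for every finite Kripke structure $\K$,
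\[
\K\models\Psi\quad\text{if, and only if,}\quad\K\models\Psi^\flat.
\]
Moreover, there is a constant $C$, depending only on $\Psi$, with the following property. If $\K\models\Psi$ and $\K$ has $N$ states, then each existential parameter can be given a value of at most $(N+m+1)^C$. Here $m$ is the largest value of a preceding universal parameter, or $0$ if there is none.
\end{theorem}

\begin{proof}
Let $\Psi=Q_1z_1\cdots Q_nz_n\,\Phi$. The formula $\Phi$ is monotone or antitone in each parameter, and quantifying other parameters preserves this. So we may fix every positive universal parameter and every negative existential parameter to $0$, replacing its atoms by $X=\emptyset$. Afterwards, existential parameters occur only positively and universal parameters only negatively.

Let $\Psi^\flat=\Phi^\flat$ be obtained by replacing each modality $\mo{\theta}$ by its formula $\Theta$, with bound variables renamed apart. Let $c$ be at least $2$ and at least each of the constants from Lemma~\ref{lem:modality}. For every scale with $s_1\ge cN$ we have
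\begin{equation}\label{eq:sandwich}
\sem{\Phi^-_{s,c}}\subseteq\sem{\Phi^\flat}\subseteq\sem{\Phi^+_{s,c}}.
\end{equation}
This follows by induction on subformulas, for all interpretations of their free fixed-point variables. Negation exchanges the two inclusions. Conjunction and $\Diamond$ preserve them. Least fixed points preserve pointwise inclusions between monotone operators. For a modality, use Lemma~\ref{lem:modality} and monotonicity in its arguments.

Suppose that $V_0\subseteq\sem{\Phi^\flat}$. Going through the prefix from left to right, put
\[
s_j=\max\big(\{cN\}\cup\{(\alpha(z_i)+1)^c\mid i\le j,\ Q_i=\forall\}\big),
\]
and choose $\alpha(z_j)=s_j^{\,c}$ whenever $Q_j=\exists$. Each choice depends only on earlier values, and $s$ is a scale. Every universal parameter satisfies $\alpha(z_j)<s_j^{1/c}$. Hence $\sem{\Phi^+_{s,c}}\subseteq\sem{\Phi}_\alpha$, and~\eqref{eq:sandwich} gives $\K\models\Psi$. For existential $z_j$ we have $s_j\le(N+m+1)^{c+1}$, so $C=c(c+1)$ suffices.

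Suppose instead that some $v\in V_0$ lies outside $\sem{\Phi^\flat}$. Exchange the roles of the quantifiers: define $s_j$ from the values of the existential parameters, and choose $\alpha(z_j)=s_j^{\,c}$ whenever $Q_j=\forall$. Now every existential parameter satisfies $\alpha(z_j)<s_j^{1/c}$, so $\sem{\Phi}_\alpha\subseteq\sem{\Phi^-_{s,c}}$. By~\eqref{eq:sandwich}, $v\notin\sem{\Phi}_\alpha$. Hence $\K\not\models\Psi$.
\end{proof}

\begin{corollary}\label{cor:mc}
Model checking finite structures against $\mu$PMSO specifications is decidable. For a fixed specification, it takes polynomial time.
\end{corollary}

\begin{remark}
Linear bounds do not suffice in Theorem~\ref{thm:main}. Take the structure that generates all words over the letters $\{a\}$, $\{b\}$, and $\emptyset$. Assume that $b$ occurs at most $y$ times and that $a$ occurs at most $y$ times in each $b$-free interval. The least bound on the total number of occurrences of $a$ is then $y(y+1)$.

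The restriction to finite structures is also necessary. The specification $\forall y\,\All(\mathbf{G}\mathbf{F}a\wedge\neg\mathbf{G}\mathbf{F}_{\le y}a)$, taken from~\cite[Lemma~3]{JTZ}, has an infinite model but no finite one. Every satisfiable $\mu$-calculus sentence has a finite model~\cite{Koz88}.
\end{remark}

\section{Synchronous Distributed Synthesis}\label{sec:sync}

\paragraph{Distributed Systems}
We use the model of~\cite{FS05,JTZ}. An \emph{architecture} $\arch$ consists of an environment with outputs $O_\env$ and finitely many system processes $p$ with inputs $I_p$ and outputs $O_p$. These are sets of propositions. The output sets are pairwise disjoint, and each input is an output of the environment or of another process.

An \emph{implementation} assigns to each system process a transition system $(S_p,q^0_p,\Delta_p,l_p)$ with $\Delta_p\colon S_p\times2^{I_p}\to S_p$ and $l_p\colon S_p\to2^{O_p}$. It is \emph{finite-state} if all $S_p$ are finite. It induces a Kripke structure with states $((q_p)_p,\sigma)$, where $\sigma\subseteq O_\env$. Such a state has the label $\beta=\sigma\cup\bigcup_pl_p(q_p)$. Its successors are the states $((\Delta_p(q_p,\beta\cap I_p))_p,\sigma')$ with $\sigma'$ arbitrary. It is initial if $q_p=q^0_p$ for all $p$.

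\paragraph{Distributed Realizability}
The \emph{finite-state realizability problem} for $\arch$ asks whether some finite-state implementation induces a model of a given specification. The implementation is thus chosen before the parameters, as in~\cite{JTZ}.

An architecture is \emph{weakly ordered} if it has no information fork in the sense of~\cite{FS05}. Informally, no two processes receive incomparable information from the environment. We need only the following fact about this notion.

\begin{theorem}[\cite{FS05}]\label{thm:fs}
Given a weakly ordered architecture and a $\mu$-calculus sentence, it is decidable whether some implementation satisfies the sentence. If one does, then a finite-state one does and can be computed.
\end{theorem}

This result is stated for computation trees. To apply it to our structures, add a root above the initial states and evaluate the sentence at all children of the root.

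\begin{theorem}\label{thm:sync}
Let $\arch$ be weakly ordered. Then synchronous finite-state realizability of $\mu$PMSO specifications in $\arch$ is decidable, and a solution can be computed if one exists. If all parameters are existential, then a specification that has any implementation has a finite-state one.
\end{theorem}

\begin{proof}
A finite-state implementation induces a finite Kripke structure. By Theorem~\ref{thm:main}, $\Psi$ and $\Psi^\flat$ therefore have the same finite-state implementations. Apply Theorem~\ref{thm:fs} to $\Psi^\flat$.

For the last claim, let an arbitrary implementation satisfy $\exists\bar z\,\Phi$ with the valuation $\alpha$. With $\alpha$ fixed, every path formula defines an $\omega$-regular language. Path quantification over such a language is expressible in the $\mu$-calculus, over all structures~\cite{Dam94}. So $\Phi$ under $\alpha$ is equivalent to a $\mu$-calculus sentence, and Theorem~\ref{thm:fs} gives a finite-state implementation.
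\end{proof}

Since $\mu$PMSO contains LTL, the undecidability results for information forks~\cite{FS05,JTZ} carry over. In every architecture, finite-state realizability remains semi-decidable: enumerate the finite-state implementations and apply Corollary~\ref{cor:mc}.

\section{Asynchronous Distributed Synthesis}\label{sec:async}

In the asynchronous model of~\cite{JTZ}, the environment has an additional output $\sched_p$ for each system process $p$. The process takes its transition when $\sched_p$ holds and keeps its state otherwise. Specifications may mention these propositions, so they can assume a bounded fair scheduler.

Theorem~\ref{thm:main} applies to the induced structures without change. In particular, finite-state realizability is again semi-decidable. With several processes, the problem is undecidable already for LTL~\cite{SF06}. With one process, $\mu$-calculus synthesis is decidable~\cite{SF06}. We include a short argument for the present model, because we need its complexity later.

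\begin{theorem}\label{thm:async}
For architectures with one system process, asynchronous finite-state realizability of $\mu$PMSO specifications is decidable, and a solution can be computed if one exists.
\end{theorem}

\begin{proof}
An implementation of the process $p$ unfolds to a tree $f\colon(2^{I_p})^*\to2^{O_p}$, whose directions are the inputs read at scheduled steps. Finite-state implementations correspond to regular trees. Up to bisimulation, the induced structure has the states $(u,\sigma)$, where $u$ is a node of the tree and $\sigma$ is an output of the environment.

Translate $\Psi^\flat$, in polynomial time, into an alternating parity automaton $\mathcal B$~\cite{AN01}. We simulate $\mathcal B$ on this structure by an alternating automaton on $f$ with states $(q,\sigma)$. It starts at the root, conjunctively for all $\sigma$. At a node $u$ it supplies the label $\sigma\cup f(u)$ to $\mathcal B$. When $\mathcal B$ moves to some or to all successors, it chooses the next $\sigma'$ disjunctively or conjunctively, respectively. In doing so, it moves to the child $\sigma\cap I_p$ if $\sched_p\in\sigma$, and stays at $u$ otherwise. The two acceptance games coincide.

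The result is a special case of a two-way alternating parity tree automaton. Emptiness of such automata is decidable in time exponential in their size, counting letters and directions, and a nonempty one accepts a computable regular tree~\cite{Var98}. By Theorem~\ref{thm:main}, the accepted regular trees are exactly the finite-state solutions for $\Psi$.
\end{proof}

\section{A Temporal Fragment}\label{sec:temporal}

The full logic contains MSO and therefore has no elementary decision procedure. We now show that counting and quantifier alternation are not responsible for this cost.

Let $\cctl$ be CTL$^*$ with the additional path operator $\U_{\le z}$, the counting until of~\cite{Kup14}. The formula $\varphi\U_{\le z}\psi$ holds at position $i$ if $\psi$ holds at some $j\ge i$ and $\varphi$ fails at no more than $\alpha(z)$ positions of $[i,j)$. Thus $\mathbf{F}_{\le z}\psi$ is $\mathbf{ff}\U_{\le z}\psi$, and $\cctl$ contains PLTL. Specifications again have an arbitrary quantifier prefix and a single polarity for each parameter.

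The next proof treats each temporal operator as a fixed monadic formula, in the manner of Gastin and Kuske~\cite{GK03}.

\begin{lemma}\label{lem:size}
For a $\cctl$ specification of length $m$, one can compute in time $2^{O(m^2)}$ a $\mu$-calculus sentence, with simultaneous fixed points, that has the same finite models.
\end{lemma}

\begin{proof}
Fix parameters to $0$ as in the proof of Theorem~\ref{thm:main}. Consider a subformula $\Ex\varphi$. Push negations in $\varphi$ down to its maximal state subformulas, using dual operators, and regard these possibly negated state subformulas as atoms. Let $k$ be the size of the result.

Introduce a set variable $X_\chi$ for each subformula $\chi$ of $\varphi$. For non-atomic $\chi$, let $\theta_\chi$ say that each position in $X_\chi$ satisfies the top operator of $\chi$, applied to the sets of its immediate subformulas. Put $\theta=(0\in X_\varphi)\wedge\bigwedge_\chi\theta_\chi$. Give $\mo{\theta}$ the argument $\chi$ for each atomic $\chi$, and the argument $\mathbf{tt}$ for all others. The resulting formula is equivalent to $\Ex\varphi$. In one direction, take each $X_\chi$ to be the truth set of $\chi$ on the path. In the other, monotonicity of the operators shows inductively that each $X_\chi$ is contained in this truth set. Polarities are preserved.

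Up to renaming, the conjuncts of $\theta$ come from a fixed finite list, and each has at most one parameter. Fix a recognizer for each entry of the list, with $n=1$. To use it for the parameter $z_i$, let grades below $i$ act as grade $0$ and all other grades as grade $1$. Every $(s,c)$-forest then becomes an $((s_i),c)$-forest of the original recognizer, so correctness is preserved.

The direct product of these recognizers recognizes $\theta$ and has size $2^{O(k)}$. The sum of their rank functions is a rank function with $D=O(k)$. Each increase of $\ell$ multiplies the size of $\seq^t_\ell$ by a polynomial in $|M|$ and $|\Sigma|$, that is, by $2^{O(k)}$. Hence $\Theta$ has size $2^{O(k^2)}$.

Substituting the translations of nested state formulas at most multiplies these sizes. The numbers $k$ add up to $O(m)$, so the total size and time are $2^{O(m^2)}$.
\end{proof}

\begin{theorem}\label{thm:complexity}
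Given a $\cctl$ specification and an architecture with one system process, finite-state realizability is \textsc{2ExpTime}-complete, in both the synchronous and the asynchronous model.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:size}, the automaton in the proof of Theorem~\ref{thm:async} has exponential size. This gives the asynchronous upper bound. For the synchronous one, let that automaton move to the child at every step.

Synchronous LTL realizability is \textsc{2ExpTime}-hard~\cite{Ros92}. It reduces to the asynchronous problem by replacing $\All\varphi$ with $\All(\mathbf{G}\,\sched_p\to\varphi)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

On finite structures, cardinality bounds along paths can be eliminated in favor of fixed points, provided that the parameters are quantified in a prefix and each has a single polarity. The decidability theorem of~\cite{JTZ} therefore extends from time bounds to bounds on quantified sets, from existential parameters to arbitrary alternation, and from linear to branching time.

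Neither syntactic restriction can simply be dropped. Parameters of both polarities make PLTL undecidable~\cite{AELP01}. Parameter quantifiers inside path formulas express the unbounding quantifier, which makes MSO over $(\nats,<)$ undecidable~\cite{BPT16}.

Two cases lie outside our results. When universal parameters are present, we treat neither implementations with infinite memory nor implementations that depend on the values of those parameters. It would also be useful to compute the least degree of the polynomial in Theorem~\ref{thm:main} that an implementation can achieve.

\end{document}
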